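# The Exact Worst-Case Gap of Outer Approximation for Ridge-Regularized Problems With Logical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer approximation solves some very large ridge-regularized problems with logical constraints and stalls on others. We determine the optimality gap it can guarantee with a number of cuts that does not grow with the dimension. For a nonnegative $\beta$-smooth convex loss, a ridge parameter $\gamma$, and $\kappa=\beta\gamma$, the answer is governed by
$$\delta(\kappa)=\frac{2+\kappa}{1+\kappa}\left(\sqrt{1+\kappa}-1\right)^2 .$$
If $\delta(\kappa)<1$, that is, if $\kappa<2.546\ldots$, the worst relative gap after $T$ cuts, over all dimensions and binary feasible sets, is $\delta(\kappa)(1+\Theta(1/T))$. Any gap below $\delta(\kappa)$ requires exponentially many cuts, already for sparse least squares. Past the critical value of $\kappa$, even a positive lower bound can require exponentially many cuts, and under big-$M$ regularization this happens for every $M$. Finally, we show that averaging and shrinking the dual solutions removes the breakdown without any additional subproblem.

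## 1. Introduction

Bertsimas, Cory-Wright and Pauphilet [3] argue that problems with constraints "$x_i=0$ if $z_i=0$" owe their tractability to regularization. They eliminate the continuous variables and minimize the resulting convex function of $z$ by outer approximation. They recommend generating cuts at binary points, where the subproblems are small. The method handles regression problems with $100{,}000$ covariates, while on other instances its optimality gap stays near $100\%$. Its convergence guarantee, finite termination, does not involve the regularizer at all.

In this work, we ask how much a given amount of regularization helps this algorithm. *Which gap can it certify with a number of cuts independent of the size of the problem?* For smooth losses, we answer this question exactly.

### 1.1. Problem Formulation and Main Contributions

Given a nonempty set $\mathcal Z\subseteq\{0,1\}^n$, we consider $F^\star=\min_{z\in\mathcal Z}F(z)$, where $F(z)=c^\top z+f(z)$ and
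$$
f(z)=\min_{x\in\mathbb R^n}\ g(x)+\frac1{2\gamma}\|x\|^2\quad\text{s.t.}\quad x_i=0\ \text{ if } z_i=0 . \tag{1}
$$

**Assumption 1.** The costs satisfy $c\ge0$. The function $g:\mathbb R^n\to[0,\infty)$ is convex with a $\beta$-Lipschitz gradient, $\beta>0$. We set $\kappa=\beta\gamma$.

The sign conditions make relative gaps meaningful. No structure is imposed on $\mathcal Z$.

> **Example 1.** In sparse regression, $g(x)=\frac12\|y-Xx\|^2$, $c=0$ and $\mathcal Z=\{z:e^\top z\le k\}$, so that $\kappa=\gamma\lambda_{\max}(X^\top X)$. The logistic and squared hinge losses also satisfy Assumption 1.

Let $x^s$ solve (1) at a binary point $z^s$. The optimal dual solution is $\alpha^s=\nabla g(x^s)$, and $x_i^s=-\gamma z^s_i\alpha_i^s$. The cut of [3] at $z^s$ is the affine minorant of $F$ given by
$$
\ell_s(z)=c^\top z+f(z^s)-\frac\gamma2\sum_{i=1}^n(\alpha^s_i)^2(z_i-z^s_i). \tag{2}
$$
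Starting from any $z^1\in\mathcal Z$, outer approximation [3, Algorithm 1] takes for $z^{t+1}$ a minimizer in
$$L_t=\min_{z\in\mathcal Z}\ \max_{s\le t}\ \ell_s(z).$$
After $T$ cuts, the incumbent value is $U_T=\min_{t\le T}F(z^t)$ and the relative gap is
$$G_T=1-\frac{\max\{L_T,0\}}{U_T}\in[0,1],$$
with $G_T=0$ if $U_T=0$. Let $\Delta_T(\kappa)$ be the supremum of $G_T$ over all dimensions, instances satisfying Assumption 1, starting points and tie-breaking rules.

The function $\delta=\delta(\kappa)$ of the abstract is increasing, behaves like $\kappa^2/2$ near zero, and equals $1$ at
$$\kappa_0=\tfrac14\Big(1+\sqrt2+\sqrt{2\sqrt2-1}\Big)^2-1=2.546\ldots$$

**Theorem 1.**

(a) *If $\kappa<\kappa_0$, then with $C=2000/(1-\delta)$ and for all $T\ge C$,*
$$\delta\Big(1+\frac1{2T}\Big)\le\Delta_T(\kappa)\le\delta\Big(1+\frac CT\Big).$$

(b) *If $\kappa\ge\kappa_0$, then $\Delta_T(\kappa)=1$ for all $T$.*

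(c) *For every $\kappa>0$ and $0\le G<\min\{1,\delta\}$, there are sparse regression instances on which certifying a gap of $G$ takes $e^{\Omega(n)}$ cuts, however the points $z^s\in\mathcal Z$ are chosen. If $\kappa>\kappa_0$, certifying a positive lower bound takes $e^{\Omega(n)}$ cuts.*

Thus, the worst-case number of cuts jumps from a constant to an exponential as the tolerance crosses $\delta$. No rule for choosing feasible points achieves a smaller threshold than the standard rule does. We have not optimized the constant $C$.

We complement Theorem 1 in two ways. First, big-$M$ regularization admits no such guarantee for any $M$ (Proposition 8). Second, cuts built from a shrunken average of the $\alpha^s$ have limiting gap exactly $\kappa^2/(2+\kappa)^2$, which is below both $1$ and $\delta/2$ (Theorem 9).

### 1.2. Background and Literature Review

Our results relate to two lines of research.

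**Complexity of outer approximation.** The method and its finite termination are due to Duran and Grossmann [7], and it was applied to sparse ridge regression in [5, 4]. Fletcher and Leyffer [9] and Hijazi, Bonami and Ouorou [10] give convex instances on which it enumerates all integer points. For general mixed-integer convex problems, information-theoretic lower bounds are exponential in the number of integer variables [2]. Bui, Lin and Loxton [6] bound iteration counts for binary problems under instance-dependent conditions. Pirani [14] relates uniform approximation by gradient cuts to covering numbers. We are not aware of an earlier dimension-free bound for the cuts (2), or of an earlier determination of the tolerance at which exponential behavior begins.

**Quality of the Boolean relaxation.** The rounding bound of [3] is additive and grows with the number of fractional coordinates. For sparse regression, the bounds of Askari, d'Aspremont and El Ghaoui [1] and of Yi and Li [18] depend on the rank of the data. Such results do not control $G_T$, since cuts at binary points can be much weaker than the relaxation.

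Our upper bound is modeled on Plotkin's bound from coding theory [15], which limits the number of bounded vectors with pairwise inner products at most $-\varepsilon$. Here, however, the pairing is not symmetric, and a cut is known to be small only at *later* iterates. We handle this with a be-the-leader step from online learning [12]. We also group iterates by value, much as codewords are grouped by weight for asymmetric channels [16].

### 1.3. Structure

Section 2 bounds the value of one cut at another binary point. Section 3 derives the upper bound in Theorem 1. Section 4 gives the lower bounds and treats big-$M$ regularization. Section 5 analyzes averaged cuts.

### Notation

Norms are Euclidean, $e$ is the all-ones vector, and $[n]=\{1,\dots,n\}$. We abbreviate $f_t=f(z^t)$ and $F_t=F(z^t)$. Operations on vectors are coordinatewise, and $\sum$ without an index is a sum over coordinates. The vectors $\omega_t,\xi_t,m_t,a_t$ below carry the iteration number as a subscript.

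## 2. Comparing a Cut With the Objective

In this section, $z^s$ and $z^t$ are arbitrary binary vectors.

### 2.1. A Change of Variables

Set $r=\sqrt{1+\kappa}$ and $u=r+1/r>2$, so that
$$\delta=u(u-2)=(u-1)^2-1 .$$
We encode a binary vector $z$ by
$$\omega=\frac r{1+\kappa z}=r-\frac\kappa r z\ \in\{r,1/r\}^n,\qquad \xi=\omega-1 .$$
Each coordinate of $\omega$ satisfies $\omega+1/\omega=u$. Consequently,
$$
\omega^2=(u-1)+u\,\xi,\qquad \xi^2=(u-2)\,\omega. \tag{3}
$$
Finally, let
$$
m_t=\sqrt{\frac r{2\beta}}\ \frac{\alpha^t}{\omega_t},\qquad Q_t=\sum\omega_tm_t^2=\frac{\|\alpha^t\|^2}{2\beta}+\frac{\|x^t\|^2}{2\gamma}.
$$

**Lemma 2.** *Under Assumption 1,*

(i) $\ \ell_s(z^t)=c^\top z^t+f_s+\sum m_s^2\omega_s^2(\omega_t-\omega_s)$;

(ii) $\ Q_t\le f_t\le r^2f_s$;

(iii) $\ \sum m_s^2(\omega_t-\omega_s)\ge f_t-f_s+\sum\omega_t(m_s-m_t)^2$.

*Proof.* For (i), substitute $z^t-z^s=-(r/\kappa)(\omega_t-\omega_s)$ in (2).

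For (ii), smoothness gives
$$\sigma_t:=f_t-Q_t=g(x^t)-\frac{\|\alpha^t\|^2}{2\beta}\ge g(x^t-\alpha^t/\beta)\ge0 .$$
It also gives
$$f_t\le g(0)\le g(x^s)-\langle\alpha^s,x^s\rangle+\frac\beta2\|x^s\|^2=f_s+(1+\kappa)\frac{\|x^s\|^2}{2\gamma}.$$
Since $\|\alpha^s\|\ge\|x^s\|/\gamma$, the last term is at most $\kappa Q_s\le\kappa f_s$.

For (iii), we use the standard inequality for smooth convex functions [13, Theorem 2.1.5],
$$g(x^s)\ge g(x^t)+\langle\alpha^t,x^s-x^t\rangle+\frac1{2\beta}\|\alpha^s-\alpha^t\|^2 .$$
Because $x^t-\alpha^t/\beta=-\sqrt{2r/\beta}\,m_t$, it can be written as
$$\sigma_s-\sigma_t\ge\big\langle\alpha^t,(x^s-\alpha^s/\beta)-(x^t-\alpha^t/\beta)\big\rangle=2\sum\omega_tm_t(m_t-m_s).$$
The right-hand side equals $Q_t-\sum\omega_tm_s^2+\sum\omega_t(m_s-m_t)^2$. Substituting $\sigma=f-Q$ yields (iii). ∎

### 2.2. A Lower Bound on a Cut

Define the asymmetric pairing
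$$S(s,t)=\sum\Big[u\,m_s^2\,\xi_s\xi_t+(u-1)\,\omega_t(m_s-m_t)^2\Big].$$
By (3), $S(t,t)=\delta Q_t$. The next result shows that a cut can underestimate $F$ by more than a fraction $\delta$ only if $f_s>f_t$ or $S(s,t)<0$.

**Proposition 3.** *Under Assumption 1,*
$$\ell_s(z^t)\ \ge\ F_t-\delta f_t-\delta\Big(1+\frac1u\Big)(f_s-f_t)+S(s,t).$$

*Proof.* By Lemma 2(i) and (3),
$$\ell_s(z^t)=c^\top z^t+f_s+(u-1)\sum m_s^2(\omega_t-\omega_s)+u\sum m_s^2\xi_s(\xi_t-\xi_s).$$
We apply Lemma 2(iii) to the first sum and use $u\sum m_s^2\xi_s^2=\delta Q_s$ in the second. This gives
$$\ell_s(z^t)\ge F_t-(u-2)(f_s-f_t)-\delta Q_s+S(s,t).$$
The claim follows from $Q_s\le f_s$ and $u-2=\delta/u$. ∎

> **Example 2.** Take the regression loss with orthogonal design
> $$g(x)=\frac\beta2\big\|x+\sqrt{2r/\beta}\,e\big\|^2,\qquad c=0 .$$
> Then $m_t=e$ and $f_t=Q_t$ at every binary point. Hence
> $$F(z)=\sum\omega,\qquad \ell_s(z)=\sum\big[\omega_s+\omega_s^2(\omega-\omega_s)\big], \tag{4}$$
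> and Proposition 3 holds with equality. Here $S(s,t)=u\langle\xi_s,\xi_t\rangle$ is an ordinary inner product.

## 3. A Dimension-Free Bound on the Number of Cuts

We first show that $S(s,t)$ cannot stay below a negative constant along a long sequence. We then deal with the variation of $f_t$.

### 3.1. An Ordered Plotkin Bound

**Lemma 4.** *Let $\delta\le1$ and $\varepsilon>0$. Suppose that binary vectors $z^1,\dots,z^N$ satisfy $Q_t\le Q$ for all $t$ and $S(s,t)\le-\varepsilon$ for all $s<t$. Then $N\le16(1+\delta Q/\varepsilon)$.*

*Proof.* Let $\eta_t=8/(t+7)$, so that $\eta_1=1$. Define weighted averages over $s\in[t]$ recursively by
$$\mathbb E_t[\phi_s]=(1-\eta_t)\,\mathbb E_{t-1}[\phi_s]+\eta_t\phi_t .$$
We claim that
$$\sum_{t=1}^N t\ \mathbb E_t[S(s,t)]\ge0. \tag{5}$$
It suffices to prove (5) for the contribution of a single coordinate, so we treat $m_t,\xi_t,\omega_t$ as scalars. Put
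$$\rho_t=\sqrt{\mathbb E_t[m_s^2]},\qquad y_t=\frac{\mathbb E_t[m_s^2\xi_s]}{\rho_t^2},$$
with $y_t=0$ if $\rho_t=0$. Our potential is $P_0=0$ and
$$P_t=\max_{y\in\mathbb R}\ \mathbb E_t\big[m_s^2(y\xi_s-y^2/2)\big]=\tfrac12y_t^2\rho_t^2\ge0 .$$
The maximum is attained at $y_t$, which is also a candidate in the definition of $P_{t-1}$. Therefore $P_t\le(1-\eta_t)P_{t-1}+\eta_tm_t^2(y_t\xi_t-y_t^2/2)$, that is,
$$m_t^2\big(y_t\xi_t-y_t^2/2\big)\ge\tfrac18\big[(t+7)P_t-(t-1)P_{t-1}\big]. \tag{6}$$

Next, (3) and $\delta\le1$ give
$$\frac{u-1}u\,\omega_t=\frac{\sqrt{1+\delta}}\delta\,\xi_t^2\ge\frac43\,\xi_t^2 .$$
The reverse triangle inequality gives $\mathbb E_t[(m_s-m_t)^2]\ge(\rho_t-|m_t|)^2$. Hence
$$\tfrac1u\,\mathbb E_t[S(s,t)]\ge y_t\xi_t\rho_t^2+\tfrac43\xi_t^2(\rho_t-|m_t|)^2=m_t^2y_t\xi_t+AB+\tfrac43A^2,$$
where $A=\xi_t(\rho_t-|m_t|)$ and $B=y_t(\rho_t+|m_t|)$. Moreover,
$$AB+\tfrac43A^2\ge-\tfrac3{16}B^2\ge-\tfrac38y_t^2(\rho_t^2+m_t^2)\ge-\tfrac34P_t-\tfrac12m_t^2y_t^2 .$$
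Combining these bounds with (6), we obtain
$$\tfrac1u\,\mathbb E_t[S(s,t)]\ge\tfrac18\big[(t+1)P_t-(t-1)P_{t-1}\big].$$
After multiplication by $t$, the right-hand sides telescope to $N(N+1)P_N/8\ge0$. This proves (5).

We now return to the full vectors. By hypothesis, $\mathbb E_t[S(s,t)]\le-(1-\eta_t)\varepsilon+\eta_t\delta Q$. Since $t\eta_t\le8$, inequality (5) implies $\varepsilon N(N+1)/2\le8N(\varepsilon+\delta Q)$. ∎

### 3.2. Counting the Iterates

**Theorem 5.** *Let $\delta<1$ and $0<\tau\le1$. Let $z^1,\dots,z^T$ be binary vectors with $U=\min_tF_t>0$ and*
$$\ell_s(z^t)\le\big(1-(1+\tau)\delta\big)U\qquad\text{for all } s<t .$$
*Then*
$$T\le\frac{512\,r^2}{(1-\delta)\tau}<\frac{2000}{(1-\delta)\tau}.$$

*Proof.* Since $c\ge0$, we have $F_t\ge\max\{U,f_t\}$. Considering the two signs of $f_t-U$ separately, we get
$$F_t-\delta f_t\ge(1-\delta)U+\delta(1-\delta)|f_t-U| .$$
Let $d_t=\tau U+(1-\delta)|f_t-U|$. Proposition 3 and $u>2$ then yield
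$$S(s,t)\le\delta\big(-d_t+\tfrac32|f_s-f_t|\big)\qquad\text{for all } s<t. \tag{7}$$
By Lemma 2(ii), $Q_t\le f_t\le r^2U$, and so $\tau U\le d_t\le2r^2U$.

Let $q=1+(1-\delta)/3$ and $D_j=q^j\tau U$. Partition $[T]$ according to whether $f_t\ge U$, and according to the integer $j\ge0$ with $D_j\le d_t<D_{j+1}$. Two indices in the same class satisfy
$$|f_s-f_t|=\frac{|d_s-d_t|}{1-\delta}\le\frac{D_j}3 .$$
Within a class, (7) therefore gives $S(s,t)\le-\delta D_j/2$ for $s<t$. By Lemma 4, a nonempty class has at most
$$16\Big(1+\frac{2r^2U}{D_j}\Big)\le\frac{64\,r^2U}{D_j}$$
elements. Summing over the classes,
$$T\le\frac{128\,r^2}\tau\cdot\frac q{q-1}\le\frac{512\,r^2}{(1-\delta)\tau}.$$
Finally, $r^2<1+\kappa_0<3.55$. ∎

*Proof of the upper bound in Theorem 1(a).* Let $\tau=C/T\le1$ and suppose that $G_T>(1+\tau)\delta$. Then, for $s<t\le T$,
$$\ell_s(z^t)\le L_{t-1}\le L_T<\big(1-(1+\tau)\delta\big)U_T .$$
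Theorem 5 gives $T<C/\tau=T$, a contradiction. ∎

**Remark 1.** The bound remains true if other valid cuts are added to the master problem and kept. Moreover, the proof involves only the coordinates used by $z^1,\dots,z^T$. Under a constraint $e^\top z\le k$, it therefore suffices that $g$ be $\beta$-smooth on coordinate subspaces of dimension at most $kT$. In Example 1, this replaces $\lambda_{\max}(X^\top X)$ with a sparse eigenvalue.

**Remark 2.** Theorem 5 also covers single-tree implementations. Let $0<\tau\le1$, $(1+2\tau)\delta<1$ and $F^\star>0$. Suppose that a lazy cut is generated at $z^t\in\mathcal Z$ only if
$$\max_{s<t}\ell_s(z^t)\le\big(1-(1+2\tau)\delta\big)U_{t-1}.$$
Group the indices by the value of $\lfloor\ln(U_1/U_t)/(\tau\delta)\rfloor$. Since $(1-(1+2\tau)\delta)e^{\tau\delta}\le1-(1+\tau)\delta$, each group satisfies the hypothesis of Theorem 5. The number of cuts is thus at most
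$$\frac C\tau\Big(1+\frac{\ln(U_1/F^\star)}{\tau\delta}\Big).$$

## 4. Matching Lower Bounds

Given a family of cuts, let $L$ be the minimum over $\mathcal Z$ of their maximum. Whatever the incumbent, the gap they certify is at least $1-\max\{L,0\}/F^\star$.

We use Hoeffding's inequality [11] in the following form. If $Y$ is the sum of $k$ numbers drawn without replacement from a list contained in an interval of length $R$, then
$$\mathbb P(Y-\mathbb EY\ge\lambda)\le\exp\big(-2\lambda^2/(kR^2)\big)\qquad\text{for all }\lambda>0. \tag{8}$$
We also write $p^\star=r/(1+r)$, and note that
$$p^\star/r+(1-p^\star)r=1,\qquad (r-1/r)(r^2-1/r^2)=\delta(u+2). \tag{9}$$

### 4.1. Exponentially Many Cuts Below the Threshold

**Theorem 6.** *Let $0<\tau<1$ and $n\ge2r^3/(\tau\delta)$. Consider Example 2 with $\mathcal Z=\{z:e^\top z\le k\}$ and $k=\lfloor p^\star n\rfloor$. Then $F^\star\ge n$, and any family of fewer than*
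$$\exp\Big(\frac{\tau^2n}{2(u+2)^2}\Big)$$
*cuts generated at points of $\mathcal Z$ has $L<\big(1-(1-\tau)\delta\big)n$.*

*Proof.* Draw $z$ uniformly among the binary vectors with exactly $k$ ones. By (9), each coordinate of $\omega$ has the same mean $v\in[1,1+r/n]$. By (4), $F^\star=nv\ge n$.

Fix $z^s\in\mathcal Z$. The identities (3) give
$$\omega_s+\omega_s^2(1-\omega_s)=1-\xi_s^2(1+\omega_s)=1-(u-2)\big((u+1)\omega_s-1\big).$$
Since $\sum\omega_s=F_s\ge n$, it follows that
$$\mathbb E\,\ell_s(z)=n-(u-2)\big((u+1)F_s-n\big)+(v-1)\sum\omega_s^2\le(1-\delta)n+r^3 .$$

Up to an additive constant, $\ell_s(z)$ is the sum of $k$ entries of $-(r-1/r)\omega_s^2$, drawn without replacement. By (9), these entries lie in an interval of length $\delta(u+2)$. We apply (8) with $\lambda=\tau\delta n/2\ge r^3$ and obtain
$$\mathbb P\Big(\ell_s(z)\ge\big(1-(1-\tau)\delta\big)n\Big)\le\exp\Big(-\frac{\tau^2n}{2(u+2)^2}\Big).$$
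By the union bound, some feasible $z$ avoids this event for every cut in the family. ∎

The gap certified by such a family is at least $\min\{1,(1-\tau)\delta\}$, and $L<0$ when $(1-\tau)\delta\ge1$. Taking $\tau$ small proves Theorem 1(c). Letting $n\to\infty$ and then $\tau\to0$ proves Theorem 1(b).

### 4.2. Optimality of the Rate

The lower bound in Theorem 1(a) comes from a feasible set whose points form a regular simplex.

**Proposition 7.** *If $\kappa<\kappa_0$ and $T\ge4$, then $\Delta_T(\kappa)\ge\min\{1,\delta(1+1/(2T))\}$.*

The proof is in Appendix A.1. For $T\ge C$, we have $\delta(1+1/(2T))<1$, so this completes the proof of Theorem 1.

### 4.3. Ridge Versus Big-$M$ Regularization: A Worst-Case Perspective

Under big-$M$ regularization, the ridge term in (1) is replaced with the constraint $\|x\|_\infty\le M$. The coefficient $\frac\gamma2(\alpha_i^s)^2$ in (2) then becomes $M|\alpha_i^s|$. The parameters $M$ and $\gamma$ play parallel roles in the rounding bound of [3]. For the relative gap they do not, because the data can be rescaled with $M$ while $\beta$ stays fixed.

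**Proposition 8.** *Let $M,\beta>0$ and let $n$ be even. Take $g(x)=\frac\beta2\|x-\frac M2e\|^2$, $c=0$ and $\mathcal Z=\{z:e^\top z\le n/2\}$. Any family of fewer than $e^{n/16}$ big-$M$ cuts generated at points of $\mathcal Z$ has $L<0<F^\star$.*

*Proof.* We have $x^s=\frac M2z^s$, and the unique dual solution is $\alpha^s=-\frac{\beta M}2(e-z^s)$. Let $d\ge n/2$ be the number of zeros of $z^s$, and let $Y$ count the positions among these at which $z$ equals one. Then $f_s=\beta M^2d/8>0$, and the cut takes the value $\beta M^2(d-4Y)/8$ at $z$.

Draw $z$ uniformly among the binary vectors with $n/2$ ones. Then $\mathbb EY=d/2$, and (8) applied to $-Y$ gives
$$\mathbb P(Y\le d/4)\le e^{-d^2/(4n)}\le e^{-n/16}.$$
A union bound concludes the proof. ∎

## 5. Improving the Lower Bound: Averaged Cuts

Theorem 6 does not apply to cuts at fractional points, such as the root-node cuts of [3], but those cuts require dense subproblems. We now show that the subproblems at feasible binary points already contain enough information to avoid the breakdown.

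Let $h(\alpha)=\inf_x\{g(x)-\alpha^\top x\}$. By weak duality, every $\alpha$ with $h(\alpha)>-\infty$ defines a valid cut
$$\ell(z;\alpha)=c^\top z+h(\alpha)-\frac\gamma2\sum_{i=1}^nz_i\alpha_i^2, \tag{10}$$
and $\ell(\cdot\,;\alpha^s)=\ell_s$. Fix $T\ge2$, and set
$$\theta=\frac4{u^2}=1-\frac{\kappa^2}{(2+\kappa)^2},\qquad \eta=\frac1{\sqrt{2(T-1)}} .$$
*Averaged outer approximation* maintains $\bar\alpha^1=\alpha^1$ and $\bar\alpha^t=(1-\eta)\bar\alpha^{t-1}+\eta\alpha^t$. After the $t$th subproblem, it adds the cut $\ell(\cdot\,;\theta\bar\alpha^t)$ to the master problem, with or without $\ell_t$.

Averaging is a familiar way to stabilize decomposition methods [17, 8], and $1/\theta$ is the classical Kantorovich constant for the condition number $1+\kappa$. Combining the two gives the following guarantee.

**Theorem 9.** *Under Assumption 1 and for every $\kappa>0$, averaged outer approximation satisfies*
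$$G_T\le\frac{\kappa^2}{(2+\kappa)^2}+\frac{46}{\sqrt{T-1}} .$$
*Conversely, there are sparse regression instances on which any fixed gap below $\kappa^2/(2+\kappa)^2$ requires $e^{\Omega(n)}$ cuts of the form (10).*

The proof is in Appendix A.2. It also shows that $h$ need not be evaluated, since a lower bound computed from the subproblem values suffices. Observe that $\delta/(1-\theta)=u^3/(u+2)>2$. Table 1 summarizes our findings.

**Table 1.** Limit as $T\to\infty$ of the worst-case gap over all dimensions.

| $\kappa=\beta\gamma$ | 0.1 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| Ridge, cuts at feasible points | 0.45% | 8.4% | 25.7% | 71.5% | 100% | 100% |
| Ridge, averaged cuts | 0.23% | 4.0% | 11.1% | 25.0% | 51.0% | 69.4% |
| Big-$M$ (any $M$), cuts at feasible points | 100% | 100% | 100% | 100% | 100% | 100% |

## 6. Conclusion

We quantified the effect of ridge regularization on outer approximation. For $\beta\gamma<\kappa_0$, the method reaches the gap $\delta+\varepsilon$ in $\Theta(1/\varepsilon)$ cuts in the worst case, regardless of the dimension and the feasible set. Gaps below $\delta$ can take exponentially many cuts. For weaker regularization, no dimension-free guarantee holds for the standard cuts, and averaging the dual solutions restores one.

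Our bounds count cuts and do not address the time spent on master problems. They also require a smooth loss, which excludes hard constraints on $x$. Two questions remain open: the exact worst-case suboptimality of the incumbent, which $G_T$ bounds from above, and whether the rate in Theorem 9 can be improved to $O(1/T)$.

## Appendix A. Omitted Proofs

### A.1. Proof of Proposition 7: Optimality of the Rate

Let $N=T+1\ge5$, let $j$ be an integer nearest to $p^\star N$, and put $p=j/N$. Since $1<r<2$, we have $1\le j\le N-1$.

We use Example 2, with coordinates indexed by the $j$-element subsets of $[N]$. The set $\mathcal Z$ consists of $N$ distinct points, the $t$th of which has a one at each subset containing $t$. By (4), every feasible point has value $nv$, where
$$v=p/r+(1-p)r=(u+2)\big[p(1-p)+(p-p^\star)^2\big].$$

Take two distinct feasible points. The first is zero and the second is one at exactly $np(1-p)(1+1/T)$ coordinates, and the reverse pattern occurs equally often. By (4) and (9), the cut at either point, evaluated at the other, equals
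$$nv-np(1-p)\Big(1+\frac1T\Big)\delta(u+2).$$
After $T$ cuts, some feasible point is unvisited, so this quantity bounds $L_T$ from above. Hence $G_T$ is at least the minimum of $1$ and
$$\delta\Big(1+\frac1T\Big)\Big(1-\frac{(u+2)(p-p^\star)^2}v\Big).$$
Now $|p-p^\star|\le1/(2N)$, and $v\ge1/r$ gives $(u+2)/v\le(1+r)^2\le9$. The last display is therefore at least
$$\delta\Big(1+\frac1T-\frac9{4TN}\Big)\ge\delta\Big(1+\frac1{2T}\Big).\qquad∎$$

### A.2. Proof of Theorem 9: Averaged Cuts

Let $H(\alpha)=h(\alpha)+\|\alpha\|^2/(2\beta)$. The conjugate $-h$ of $g$ is $1/\beta$-strongly convex, so $H$ is concave. Also $H(0)=\inf g\ge0$. With $a=\sqrt{r/(2\beta)}\,\alpha$, the cut (10) reads
$$\ell(z;\alpha)=c^\top z+H(\alpha)-\sum a^2/\omega .$$

*Upper bound.* Let $a_t$ and $\bar a_t$ correspond to $\alpha^t$ and $\bar\alpha^t$. Then $\sum a_t^2/\omega_t=Q_t$, and $\ell(z^t;\alpha^t)=F_t$ gives $H(\alpha^t)=f_t+Q_t$. Let $\bar H_t$ be the average of these values, with the same weights as in $\bar\alpha^t$. Concavity gives $H(\theta\bar\alpha^t)\ge\theta\bar H_t$. This is the only property of the intercept that we use, so the algorithm may put $\theta\bar H_t$ in its place.

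For $2\le t\le T$,
$$L_T\ge L_{t-1}\ge c^\top z^t+\theta\bar H_{t-1}-\theta^2\sum\bar a_{t-1}^2/\omega_t .$$
For scalars $a,\bar a$ and $\omega\in\{r,1/r\}$, we have $\omega\bar a^2+u^2a^2/(4\omega)\ge ua\bar a$. Since $1/\omega=u-\omega$, this rearranges to
$$\frac{\bar a^2}\omega\le\frac{a^2}{\theta\omega}-u\,\bar a(a-\bar a).$$
Consequently,
$$L_T\ge c^\top z^t+\theta(\bar H_{t-1}-Q_t)+\theta^2u\,\langle\bar a_{t-1},a_t-\bar a_{t-1}\rangle .$$
Define $\Psi_t=\theta\bar H_t-\frac12\theta^2u\|\bar a_t\|^2$. By the averaging recursions, the last inequality is the same as
$$L_T\ge c^\top z^t+\theta f_t-\frac{\Psi_t-\Psi_{t-1}}\eta-\frac\eta2\,\theta^2u\,\|a_t-\bar a_{t-1}\|^2. \tag{11}$$

Write $U=U_T$. By Lemma 2(ii) and $r\le u$, we have $0\le H(\alpha^t)\le2u^2U$ and $\|a_t\|^2\le rQ_t\le u^3U$. Thus $|\Psi_t|\le8U$, and the last term of (11) is at most $32\eta U$ in absolute value. Also $c^\top z^t+\theta f_t\ge\theta U$. Averaging (11) over $t=2,\dots,T$ gives
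$$L_T\ge\Big(\theta-\frac{16}{\eta(T-1)}-32\eta\Big)U\ge\Big(\theta-\frac{46}{\sqrt{T-1}}\Big)U .$$

*Lower bound.* Take Example 2 with $n$ even and $\mathcal Z=\{z:e^\top z\le n/2\}$. Then $F^\star=un/2$ and
$$\ell(z;\alpha)=\sum\big(2a-a^2/\omega\big).$$
Each term is concave in $a$ and is maximized at $a=\omega$. Projecting $a$ onto $[1/r,r]^n$ therefore does not decrease the cut at any binary point, so we may assume that $a$ lies in this box.

Draw $z$ uniformly among the binary vectors with $n/2$ ones. Then
$$\mathbb E\,\ell(z;\alpha)=\sum\big(2a-ua^2/2\big)\le2n/u=\theta F^\star .$$
Up to an additive constant, $\ell(z;\alpha)$ is a sum of $n/2$ entries of $-(r-1/r)a^2$, drawn without replacement. By (8) and (9), for every $\tau>0$,
$$\mathbb P\big(\ell(z;\alpha)\ge(\theta+\tau)F^\star\big)\le\exp\Big(-\frac{\tau^2n}{(u^2-4)^2}\Big).$$
By the union bound, certifying a gap of $1-\theta-\tau$ requires at least $\exp\big(\tau^2n/(u^2-4)^2\big)$ cuts. ∎
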